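# Outliers and spectral gaps of grid graphs in smooth domains: continued fractions and undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study periodic (diamond Toeplitz) graphs restricted to a grid of step $1/(n+1)$ in a domain $\Omega\subset\mathbb R^d$, $d\ge2$, each diamond being kept or discarded whole. Their Weyl distribution is given by a symbol. We prove that their finer spectral features can encode arbitrary Diophantine problems.

Given an integer polynomial $Q$ in $k$ variables, we construct an unweighted graph with the following property. On the half-space $x_2<\alpha x_1+\tau$, with $\alpha\in(0,1)$ irrational, it has spectrum outside the range of its symbol exactly when $Q$ is positive at the first $k$ partial quotients of $\alpha$. On every bounded connected $C^1$ domain, this graph has no outliers if $Q\le0$ on $\mathbb N^k$, and of the order of $n^{d-1}$ outliers otherwise. For a second graph, with integer weights of both signs, the gap between the two lowest Laplacian eigenvalues has order $n^{-2}$ in the first case and is eventually zero in the second.

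Consequently, on each such domain, for instance a disc, the presence of outliers, strong clustering, and the spectral gap of signed graph-Laplacians are undecidable.

## 1 Introduction

In this work we consider large graphs obtained by placing copies of a finite graph, the *diamond*, at the points of a fine grid in a domain $\Omega$, and linking them in a translation invariant way. Adriani, Bianchi and Serra-Capizzano [1] proved that the adjacency matrices of such graphs are distributed, in the Weyl sense, as a matrix-valued symbol $f$. They proposed to obtain from $f$ finer information as well, in particular on:

**a)** the *outliers*, that is, the eigenvalues outside the range $R_f$ of the symbol, and the clustering of the spectrum at $R_f$;

**b)** the *gaps* between the extreme eigenvalues of adjacency matrices and graph-Laplacians.

For $d=1$, outliers are governed by finite determinantal conditions [10, 15]. For $d\ge2$ one may hope for a similar criterion when the boundary is smooth, since it is then locally flat. We show that no effective criterion exists.

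The main result is the following. Let $d\ge2$ and $Q\in\mathbb Z[t_1,\dots,t_k]$. One can compute from $Q$ two periodic graphs, with links between nearest diamonds only, which have the properties below. Here $\Omega$ is any connected $C^1$ domain in the unit cube, and diamonds are never cut by the boundary.

1. The first graph is unweighted. Below a straight edge of irrational slope $\alpha=[0;a_1,a_2,\dots]$, it has spectrum outside $R_f$ if and only if $Q(a_1,\dots,a_k)>0$. In $\Omega$ it has no outliers if $Q\le0$ on $\mathbb N^k$, and of the order of $n^{d-1}$ outliers otherwise (Theorem 4.3).
2. The second graph has integer weights of both signs. The symbol of its Laplacian is always nonnegative, with a single quadratic zero. In $\Omega$, the gap between the two lowest Laplacian eigenvalues has order $n^{-2}$ if $Q\le0$ on $\mathbb N^k$, and is eventually zero otherwise (Theorem 5.3).

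By the negative solution of Hilbert's tenth problem, both alternatives are undecidable on every fixed $\Omega$. There is also a single unweighted graph for which one cannot decide which members of an explicit family of planar domains produce outliers.

The mechanism is arithmetic. A smooth boundary meets the grid in staircases of every slope, and a staircase records the continued fraction of its slope. We show that the resolvent of a block Toeplitz matrix can read the first $k$ partial quotients and evaluate $Q$ on them. A curved boundary therefore tests every point of $\mathbb N^k$.

The undecidability of the spectral gap was discovered by Cubitt, Pérez-García and Wolf [6] for interacting spin systems; see also [3]. Their matrices have size exponential in the volume, whereas ours describe a single particle. Computations were encoded in the kernels of convolution operators on lamplighter-type groups by Austin [2] and Grabowski [8]. For the honeycomb lattice, Fefferman, Fliss and Weinstein [7] showed that edge states depend on the arithmetic of a rational slope. We know of no earlier undecidability result for periodic graphs in smooth domains.

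The tools are classical: the desubstitution of Sturmian words [11, Chapter 2], rational series [4] and their link with Hilbert's tenth problem [13], Schur complements [9], the Poisson kernel of a contraction [14], and double covers of signed graphs [5].

Section 2 collects definitions and quoted results. Section 3 constructs the operator that reads the boundary. Section 4 treats outliers and Section 5 spectral gaps. Section 6 gives the undecidability results, and Section 7 discusses limitations and open problems.

## 2 Background and definitions

We fix $d\ge2$ and put $\mathbb N=\{1,2,\dots\}$ and $\mathcal V=\{0,\pm e_1,\dots,\pm e_d\}$. Eigenvalues are labelled in non-decreasing order. The notation $A\asymp B$ means that $cB\le A\le CB$ for positive constants $c,C$.

### 2.1 Grid graphs, symbols and outliers

For a finite or infinite set $\Lambda\subset\mathbb Z^d$ and $v\in\mathcal V$, let $S_v$ be the truncated shift on $\ell^2(\Lambda)$. It sends $\delta_x$ to $\delta_{x+v}$ if $x+v\in\Lambda$, and to $0$ otherwise. Thus $S_0=I$ and $S_v^*=S_{-v}$. A constant matrix $C$ also stands for $C\otimes I$.

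**Definition 2.1 (Symbol).** A *symbol* is a function $h(\theta)=\sum_{v\in\mathcal V}h_ve^{\mathrm iv\cdot\theta}$ with real $\nu\times\nu$ coefficients satisfying $h_{-v}=h_v^T$. We put
$$T_\Lambda(h)=\sum_{v\in\mathcal V}h_v\otimes S_v,\qquad R_h=\bigcup_\theta\sigma(h(\theta)).$$
For finite $\Lambda$, the *outliers* are the eigenvalues of $T_\Lambda(h)$ outside the range $R_h$, counted with multiplicity.

The range is the spectrum of $T_{\mathbb Z^d}(h)$. Since $T_\Lambda(h)$ is a compression of that operator, its spectrum lies in the convex hull of $R_h$.

**Definition 2.2 (Diamond graph).** A *diamond graph* is given by a symbol $f$ such that $f_0$ has zero diagonal. Its restriction to $\Lambda$ has nodes $\{1,\dots,\nu\}\times\Lambda$ and adjacency matrix $W_\Lambda=T_\Lambda(f)$. It is *simple* if all weights belong to $\{0,1\}$. Its *graph-Laplacian* $\Delta_\Lambda$ is the degree matrix of the restricted graph minus $W_\Lambda$. Equivalently, $\Delta_\Lambda$ has the quadratic form $\sum w_{pq}(\xi_p-\xi_q)^2$, summed over the edges of the restricted graph.

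**Definition 2.3 (Grid graphs in a domain).** For $\Omega\subset(0,1)^d$ we put
$$\Lambda_n=\{x\in\mathbb Z^d:\ x/(n+1)\in\Omega\},\qquad W_n=W_{\Lambda_n},\qquad \Delta_n=\Delta_{\Lambda_n}.$$
We call $\Omega$ *smooth* if it is nonempty, open and connected, and is locally the region on one side of a $C^1$ graph near each boundary point. The sequence $\{W_n\}$ is *strongly clustered* at $R_f$ if, for every $\delta>0$, the number of eigenvalues at distance at least $\delta$ from $R_f$ is bounded in $n$.

**Remark.** These are the diamond Toeplitz grid graphs of [1] with coefficient $p\equiv1$ and no potential term, up to the choice of immersion. In [1] the nodes of a diamond are lined up along the first axis, and other choices are explicitly allowed. We place them all at one grid point.

### 2.2 Diophantine sets, rational series and Schur complements

**Theorem 2.4 (Davis, Putnam, Robinson, Matiyasevich [12]).** *For every recursively enumerable set $S\subset\mathbb N$ there is an integer polynomial $P$ such that $m\in S$ if and only if $P(m,t_2,\dots,t_k)=0$ has a solution in positive integers.*

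Consider formal series $X=\sum_wX_w\,w$ in noncommuting letters $s_v$, $v\in\mathcal V$. A series is *rational* if it is obtained from integer polynomials by sums, products, and the operation $X\mapsto(1-X)^{-1}$ on series without constant term. Let $X^*$ be obtained by reversing all words and replacing $s_v$ by $s_{-v}$. This operation preserves rationality.

**Theorem 2.5 (Kleene, Schützenberger [4, Chapter 1]).** *From an expression for a rational series one can compute integer vectors $b,c$ and integer square matrices $M_v$ such that the coefficient of every word $s_{v_1}\cdots s_{v_m}$ is $c^TM_{v_1}\cdots M_{v_m}b$.*

We call $(b,c,M_v)$ a *representation* of the series. For $\varepsilon>0$, the real series with
$$\|X\|_\varepsilon=\sum_w|X_w|\,\varepsilon^{|w|}<\infty$$
form a Banach algebra. The substitution $s_v\mapsto\varepsilon S_v$ defines a contractive homomorphism $X\mapsto X_\Lambda$ that respects $*$. By the Neumann series,
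$$X_\Lambda=c^T\Big(I-\varepsilon\sum_vM_v\otimes S_v\Big)^{-1}b
\qquad\text{if}\quad\varepsilon\sum_v\|M_v\|\le\tfrac12 .\tag{1}$$

Finally, if $K$ is self-adjoint and invertible, then
$$\begin{pmatrix}H&U^*\\U&K\end{pmatrix}
=\begin{pmatrix}I&U^*K^{-1}\\0&I\end{pmatrix}
\begin{pmatrix}H-U^*K^{-1}U&0\\0&K\end{pmatrix}
\begin{pmatrix}I&0\\K^{-1}U&I\end{pmatrix}.\tag{2}$$
We call $H-U^*K^{-1}U$ the *Schur complement*.

## 3 Reading continued fractions on the boundary

We first define a combinatorial procedure that makes sense on every set $\Lambda$. We then express it by a rational series, and compute its output on straight and smooth boundaries.

### 3.1 Tracks and derived tracks

**Definition 3.1 (Track).** A *track* is a set of arrows $x\to y$ between sites of $\Lambda$, with $y_1>x_1$ and each labelled $0$ or $1$, such that every site starts at most one arrow and ends at most one arrow. A *chain* is a sequence of consecutive arrows. Its *word* is its sequence of labels.

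Let $B=\{x\in\Lambda:x+e_2\notin\Lambda\}$. The *boundary track* $\mathcal T_0$ consists of the arrows
$$x\xrightarrow{\,0\,}x+e_1,\qquad x\xrightarrow{\,1\,}x+e_1+e_2$$
for which both ends belong to $B$ and $x+e_1\in\Lambda$. It is a track because no two sites of $B$ differ by $e_2$.

**Definition 3.2 (Derived track).** A *block* of length $\ell\ge1$ in a track $\mathcal T$ is a chain with word $0^{\ell-1}1$ whose first site ends an arrow labelled $1$. Let $\rho\in\{1,2,3\}$. For each block from $x$ to $y$ of length
$$\ell=\rho+3m+i,\qquad m\ge0,\quad i\in\{0,1\},$$
we draw an arrow $x\to y$ with label $i$ and *digit* $\rho+3m$. These arrows form $\partial_\rho\mathcal T$.

A site starts at most one block and ends at most one block, so $\partial_\rho\mathcal T$ is again a track.

Fix $k\ge1$. For $\boldsymbol\rho\in\{1,2,3\}^k$ put $\mathcal T_j=\partial_{\rho_j}\mathcal T_{j-1}$, $1\le j\le k$. A site $x$ is *$\boldsymbol\rho$-marked* if, in $\mathcal T_k$, it ends an arrow labelled $1$ and starts an arrow labelled $0$. It then starts an arrow in each of $\mathcal T_1,\dots,\mathcal T_k$. The digits of these arrows form a vector $\mathbf a_{\boldsymbol\rho}(x)\in\mathbb N^k$.

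A maximal chain with only one label contains either no blocks or only blocks of length one. The chains derived from it therefore have only one label too. Hence:

$(\ast)$ *If $x$ is $\boldsymbol\rho$-marked, then for every $j\le k$ the maximal chain of $\mathcal T_j$ through $x$ carries both labels.*

### 3.2 The reading operator

From now on $Q(t)=\sum_{\mathbf r}q_{\mathbf r}t_1^{r_1}\cdots t_k^{r_k}$ is an integer polynomial.

**Proposition 3.3.** *One can compute a rational series $Y$ such that, for every $\Lambda$ and $0<\varepsilon\le\frac12$, the operator $Y_\Lambda$ is diagonal, with entries*
$$Y_\Lambda(x)=\sum_{\boldsymbol\rho:\ x\text{ is }\boldsymbol\rho\text{-marked}}\omega_{\boldsymbol\rho}(x)\,Q(\mathbf a_{\boldsymbol\rho}(x)),\qquad\omega_{\boldsymbol\rho}(x)>0.\tag{3}$$
*The series has a representation whose size depends only on $k$ and on a bound for the degree of $Q$.*

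**Proof.** Put
$$\Pi=s_0s_0-s_{-e_2}s_{e_2},\qquad L_{0,0}=\Pi s_0s_{e_1}\Pi,\qquad L_{0,1}=\Pi s_{e_2}s_{e_1}\Pi .$$
The operator $\Pi_\Lambda$ is $\varepsilon^2$ times the projection onto $\ell^2(B)$. Thus the $(y,x)$ entry of $(L_{0,i})_\Lambda$ is $\varepsilon^6$ if $x\to y$ is an arrow of $\mathcal T_0$ labelled $i$, and zero otherwise.

Fix $\boldsymbol\rho$. For $1\le j\le k$, $i\in\{0,1\}$ and $r\ge0$, define
$$L^{(r)}_{j,i}=\sum_{m\ge0}(\rho_j+3m)^r\,L_{j-1,1}\,L_{j-1,0}^{\,\rho_j+3m+i-1}\,L_{j-1,1}L_{j-1,1}^*,
\qquad L_{j,i}=L_{j,i}^{(0)}.\tag{4}$$
These series are rational and have no constant term, because $\sum_m(\rho_j+3m)^rX^m$ is an integer polynomial in $X$ times $(1-X)^{-r-1}$. By induction $\|L_{j,i}\|_\varepsilon\le\frac1{16}$, so all the sums converge in norm.

We now evaluate on $\Lambda$ and omit the subscript. Suppose that $L_{j-1,i}$ has positive entries on the arrows of $\mathcal T_{j-1}$ labelled $i$, and zero entries elsewhere. Then $L_{j-1,1}L_{j-1,1}^*$ is diagonal, and is positive exactly at the ends of the arrows labelled $1$. The $m$-th term of (4) is therefore supported exactly on the blocks of length $\rho_j+3m+i$.

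It follows that $L_{j,i}$ has the same property with respect to $\mathcal T_j$. Its entry on an arrow is the product of the entries along the corresponding block, times the square of the entry on the arrow preceding that block. The entry of $L^{(r)}_{j,i}$ is the same number multiplied by the $r$-th power of the digit.

Consequently
$$D_j^{(r)}=L_{j,0}^*L_{j,0}^{(r)}+L_{j,1}^*L_{j,1}^{(r)}$$
is diagonal. If $x$ starts an arrow of $\mathcal T_j$ with digit $a$, its entry at $x$ is $a^r$ times a positive number independent of $r$. Otherwise the entry is zero.

The operator $L_{k,1}L_{k,1}^*L_{k,0}^*L_{k,0}$ is diagonal, positive at the $\boldsymbol\rho$-marked sites, and zero elsewhere. Thus (3) holds for
$$Y=\sum_{\boldsymbol\rho}L_{k,1}L_{k,1}^*L_{k,0}^*L_{k,0}\sum_{\mathbf r}q_{\mathbf r}D_1^{(r_1)}\cdots D_k^{(r_k)} .$$

Finally, $Y$ is linear in $Q$. The direct sum of representations for all monomials up to a given degree has a size independent of the coefficients $q_{\mathbf r}$. $\bullet$

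### 3.3 Straight and smooth boundaries

A binary word *has slope $\alpha$* if, in every factor of $m$ consecutive letters, the number of ones differs from $m\alpha$ by less than $1$. We use the same term for a chain with such a word.

**Lemma 3.4.** *Fix $\varepsilon\in(0,\frac12]$ and an irrational $\alpha=[0;a_1,a_2,\dots]$. There are $\ell_0\in\mathbb N$ and $\gamma>0$, independent of $\Lambda$, with the following property. Let $\Gamma$ be a finite or bi-infinite chain of $\mathcal T_0$ of slope $\alpha$. Call a site inner if at least $\ell_0$ arrows of $\Gamma$ precede it and at least $\ell_0$ follow it. Then at every inner site*
$$Y_\Lambda(x)=\omega(x)\,Q(a_1,\dots,a_k),\qquad\omega(x)\ge0,$$
*and among any $\ell_0$ consecutive inner sites there is one with $\omega(x)\ge\gamma$.*

**Proof.** Put $\alpha_0=\alpha$ and $1/\alpha_{j-1}=a_j+\alpha_j$, so that $0<\alpha_j<1$. In this proof, "bounded" means bounded in terms of $\alpha$ and $k$. In a word of slope $\alpha_j$, runs of equal letters have bounded length.

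*The correct residues.* Take $\rho_j\equiv a_j\pmod 3$ for all $j$, and put $\Gamma_0=\Gamma$. Suppose that $\Gamma_{j-1}$ is a chain of $\mathcal T_{j-1}$ of slope $\alpha_{j-1}$. Apart from boundedly many arrows at its ends, it splits into blocks, each preceded in $\Gamma_{j-1}$ by a $1$.

Let $m$ consecutive blocks have total length $\ell$. Adding the preceding $1$ gives a factor of length $\ell+1$ with $m+1$ ones. Removing the last $1$ gives a factor of length $\ell-1$ with $m-1$ ones. The slope condition yields $(\ell-1)\alpha_{j-1}<m<(\ell+1)\alpha_{j-1}$, that is,
$$|(\ell-ma_j)-m\alpha_j|<1.\tag{5}$$

For $m=1$, this says that every block has length $a_j$ or $a_j+1$. It therefore gives an arrow of $\mathcal T_j$ with digit $a_j$, labelled $0$ or $1$ respectively. In general $\ell-ma_j$ is the number of labels $1$ among the $m$ arrows. By (5), these arrows form a chain $\Gamma_j$ of slope $\alpha_j$.

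Each arrow of $\Gamma_j$ spans boundedly many arrows of $\Gamma$, and $\Gamma_j$ covers $\Gamma$ except for bounded end portions. Both ends of any arrow of $\mathcal T_j$ are ends of arrows of $\mathcal T_{j-1}$ labelled $1$. By induction, an arrow of $\mathcal T_j$ incident to a site of $\Gamma$ far enough from the ends belongs to $\Gamma_j$.

For large $\ell_0$, the marked inner sites are thus given by the occurrences of $10$ in $\Gamma_k$. They occur with bounded gaps and have digits $(a_1,\dots,a_k)$. By the description of the entries in the proof of Proposition 3.3, their weights are products of boundedly many factors $\varepsilon$. This gives $\gamma$.

*The other residues.* Let $j$ be the first index with $\rho_j\not\equiv a_j\pmod3$. One of the lengths $a_j$, $a_j+1$ is congruent to $\rho_j+2$, and blocks of that length give no arrow. By (5), they occur with bounded gaps. For large $\ell_0$, a maximal chain of $\mathcal T_j$ through an inner site therefore consists of blocks of the other length only. It has a single label, so the site is not marked, by $(\ast)$. The conclusion follows from (3). $\bullet$

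**Lemma 3.5.** *Let $\alpha\in(0,1)$ be irrational. Suppose that, near a boundary point, $\Omega$ is given by $y_2<\varphi(y_1,y_3,\dots,y_d)$, where $\varphi$ is $C^1$ and $\partial_1\varphi=\alpha$ at that point. For every $N$ there is $c>0$ such that, for all large $n$, the boundary track of $\Lambda_n$ contains at least $cn^{d-1}$ chains of $N$ arrows and slope $\alpha$ with no sites in common.*

*Every smooth domain has such a boundary point.*

**Proof.** Choose $\eta>0$ so that $[m(\alpha-\eta),m(\alpha+\eta)]$ contains no integer for $1\le m\le N$. Restrict $\varphi$ to a small box on which $|\partial_1\varphi-\alpha|<\eta$. For fixed $x'=(x_3,\dots,x_d)$ put
$$\Phi(s)=(n+1)\,\varphi\Big(\frac s{n+1},\frac{x'}{n+1}\Big).$$
Over this box the sites $(i,\lceil\Phi(i)\rceil-1,x')$ belong to $B$.

For $m\le N$, the integer $\lceil\Phi(i+m)\rceil-\lceil\Phi(i)\rceil$ differs by less than $1$ from $\Phi(i+m)-\Phi(i)$. By the choice of $\eta$, it equals $\lfloor m\alpha\rfloor$ or $\lceil m\alpha\rceil$. These sites therefore form a chain whose subchains of $N$ arrows have slope $\alpha$. Its length is of order $n$, and the number of choices of $x'$ is of order $n^{d-2}$. Cutting the chains into pieces proves the first statement.

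For the second, take a point where $y_2-\alpha y_1$ attains its maximum on $\overline\Omega$. The outer normal there is proportional to $(-\alpha,1,0,\dots,0)$, and the implicit function theorem applies. $\bullet$

## 4 Grid graphs with prescribed outliers and main spectral results

We first convert the positive entries of $Y_\Lambda$ into outliers of a block Toeplitz matrix, and then remove the weights.

### 4.1 Construction of the graph

**Lemma 4.1.** *One can compute a rational $\varepsilon\in(0,\frac12]$ and a symbol $h$ with rational coefficients such that $R_h=[-2,0]\cup[\frac14,2]$ and the following hold.*

*(i) For every $\Lambda$, the operator $T_\Lambda(h)$ has spectrum outside $R_h$ if and only if $Y_\Lambda$ has a positive entry.*

*(ii) For finite $\Lambda$, the number of outliers is $\#\{x:Y_\Lambda(x)>0\}$.*

*(iii) For every $\gamma>0$ there is $\delta>0$ such that, for every finite $\Lambda$, at least $\#\{x:Y_\Lambda(x)\ge\gamma\}$ outliers have distance at least $\delta$ from $R_h$.*

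**Proof.** Take a representation of $Y$, choose $\varepsilon$ as in (1), and put $A=\varepsilon\sum_vM_v\otimes S_v$. Define
$$K=\begin{pmatrix}0&I-A\\I-A^*&0\end{pmatrix},\qquad U=\eta\begin{pmatrix}b\\-c\end{pmatrix},\qquad X=\begin{pmatrix}0&U^*\\U&K\end{pmatrix},$$
where $\eta>0$ is rational and so small that $\|U\|^2\le\frac1{32}$. Then $X=T_\Lambda(\tilde h)$ for a symbol $\tilde h$ independent of $\Lambda$. Since $\|A\|\le\frac12$, the spectrum of $K$ avoids $(-\frac12,\frac12)$, and $\|X\|\le2$.

For $0\le\lambda\le\frac14$, the Schur complement of $X-\lambda$ is
$$F(\lambda)=-\lambda I-U^*(K-\lambda)^{-1}U .$$
By (1), $F(0)=2\eta^2Y_\Lambda$. From $\|(K-\lambda)^{-1}\|\le4$ we get $-2I\le F'(\lambda)\le-I$, and hence
$$2\eta^2Y_\Lambda-2\lambda I\le F(\lambda)\le2\eta^2Y_\Lambda-\lambda I.\tag{6}$$
The same resolvent bound gives $F(\lambda)\le(\frac18-\lambda)I$.

By (2), $\lambda\in\sigma(X)$ if and only if $0\in\sigma(F(\lambda))$. If $Y_\Lambda\le0$, then (6) shows that $X$ has no spectrum in $(0,\frac14]$. If $Y_\Lambda$ has a positive entry, then the continuous function $\max\sigma(F(\lambda))$ vanishes somewhere in $(0,\frac18]$, so $X$ has spectrum there.

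For $\Lambda=\mathbb Z^d$ the set $B$ is empty and $Y_\Lambda=0$. Thus $R_{\tilde h}\subset[-2,0]\cup[\frac14,2]$. Put
$$h=\tilde h\oplus(-1+\cos\theta_1)\oplus\big(\tfrac98+\tfrac78\cos\theta_1\big).$$
This symbol has the stated range, and its two scalar summands produce no spectrum outside that range. This proves (i).

Let $\Lambda$ be finite. The number of positive eigenvalues of $K-\lambda$ is constant for $0\le\lambda\le\frac14$, and $F(\frac14)<0$. By (2) and Sylvester's law of inertia, the number of eigenvalues of $X$ in $(\lambda,\frac14]$ equals the number of positive eigenvalues of $F(\lambda)$. None of these eigenvalues of $X$ exceeds $\frac18$.

Taking $\lambda=0$ gives (ii). Taking $\lambda=\delta=\min(\eta^2\gamma/2,\frac18)$ and using (6) gives (iii). $\bullet$

**Lemma 4.2.** *From a symbol $h$ with rational coefficients one can compute a simple diamond graph, with symbol $f$, and an increasing affine map $\psi$ with the following property. For every $\Lambda$, the spectrum of $W_\Lambda$ outside $R_f$ is the image under $\psi$ of the spectrum of $T_\Lambda(h)$ outside $R_h$. Multiplicities are preserved, and distances from the range are multiplied by the slope of $\psi$.*

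**Proof.** After scaling and adding a multiple of the identity, we may assume that the coefficients of $h$ are integer matrices and that the diagonal of $h_0$ is nonnegative. Let $\beta$ be the largest absolute row sum of $T_{\mathbb Z^d}(h)$, and take an even integer $N>2\beta+2$.

For each integer $0\le w\le\beta$, let $C_w$ be the adjacency matrix of a simple $w$-regular graph on $N$ nodes; a circulant graph will do. Put $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. In every $h_v$, replace each entry $w\ge0$ by $I_2\otimes C_w$, and each entry $w<0$ by $E\otimes C_{|w|}$. Then add $E\otimes\mathbf 1\mathbf 1^T$ to every diagonal block of $h_0$. The result is a simple diamond graph.

The line spanned by $(1,-1)^T\otimes\mathbf 1$ reduces all these blocks. On the corresponding subspace the adjacency operator is $T_\Lambda(h)-NI$. On the orthogonal complement, $E\otimes\mathbf 1\mathbf 1^T$ has eigenvalues $0$ and $N$, and the remaining terms have total norm at most $\beta$. The spectrum there lies in $[-\beta,N+\beta]$.

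Finally, add a separate simple diamond graph with $N/2$ nodes per diamond and symbol $(1+2\cos\theta_1)\mathbf 1\mathbf 1^T-I$. Its range is the interval
$$\mathcal I=[-N/2-1,\ 3N/2-1],$$
which contains the spectra of all its restrictions. This interval contains $[-\beta,N+\beta]$ and lies to the right of $[-N-\beta,-N+\beta]$.

Thus $R_f=(R_h-N)\cup\mathcal I$, and all the spectrum outside $R_f$ comes from $T_\Lambda(h)-NI$. It lies in the gaps of $R_h-N$, so its distance from the range is unaffected by $\mathcal I$. $\bullet$

### 4.2 Asymptotic spectral results

**Theorem 4.3.** *Let $d\ge2$. From $Q\in\mathbb Z[t_1,\dots,t_k]$ one can compute a simple diamond graph, with symbol $f$, having the following properties.*

*(i) Let $\alpha=[0;a_1,a_2,\dots]$ be irrational, let $\tau\in\mathbb R$, and let $\Lambda=\{x\in\mathbb Z^d:x_2<\alpha x_1+\tau\}$. Then*
$$\sigma(W_\Lambda)\not\subset R_f\iff Q(a_1,\dots,a_k)>0 .$$

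*(ii) If $Q\le0$ on $\mathbb N^k$, then $\sigma(W_\Lambda)\subset R_f$ for every $\Lambda\subset\mathbb Z^d$.*

*(iii) Otherwise there is $\delta>0$ with the following property. For every smooth domain there are $c,C>0$ such that, for all large $n$, the matrix $W_n$ has at most $Cn^{d-1}$ outliers, and at least $cn^{d-1}$ of them have distance at least $\delta$ from $R_f$.*

**Proof.** Apply Lemma 4.2 to the symbol of Lemma 4.1. It remains to examine the entries of $Y_\Lambda$.

In (i), the set $B$ consists of the sites with $x_2=\lceil\alpha x_1+\tau\rceil-1$. They form bi-infinite chains of slope $\alpha$. By Lemma 3.4, $Y_\Lambda$ equals $Q(a_1,\dots,a_k)$ times a nonzero nonnegative diagonal operator.

In (ii), formula (3) gives $Y_\Lambda\le0$ for every $\Lambda$.

In (iii), choose $(a_1,\dots,a_k)\in\mathbb N^k$ at which $Q\ge1$, and put $\alpha=[0;a_1,\dots,a_k,1,1,\dots]$. Take $\ell_0,\gamma$ from Lemma 3.4 and apply Lemma 3.5 with $N=3\ell_0$. Each of the resulting chains contains a site with $Y_{\Lambda_n}(x)\ge\gamma$, so Lemma 4.1(iii) gives the lower bound.

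For the upper bound, $Y_{\Lambda_n}$ is supported on $B$. The corresponding grid points lie within $1/(n+1)$ of $\partial\Omega$, so $\#B=O(n^{d-1})$. $\bullet$

### 4.3 Examples

*Example 1.* Let $Q=1-(t_1^2+t_2^2-t_3^2)^2$. A straight edge of irrational slope in $(0,1)$ creates spectrum outside $R_f$ exactly when the first three partial quotients of the slope satisfy $a_1^2+a_2^2=a_3^2$.

*Example 2.* Let $Q=1-(t_1^2-61t_2^2-1)^2$. The least positive solution of this Pell equation has $t_1=1766319049$. A marked site with first digit $a$ starts a block of at least $a$ arrows, which requires $n>a$. Hence there are no outliers, in any domain, for $n\le1.7\cdot10^9$. Nevertheless, in every smooth domain their number eventually has order $n^{d-1}$.

## 5 Spectral gaps

We now consider the bottom of the spectrum of the graph-Laplacian. Changing the sign of all weights gives the same results at the top.

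Two changes are needed. The auxiliary block $K$ must be positive definite, so that the Schur complement governs the extreme eigenvalues. Also, $Y_\Lambda$ has zero and exponentially small entries, which would close the gap in every case. We remove this second obstruction by adding a second difference along the boundary track.

Let $L$ be the $0$–$1$ matrix of the arrows of $\mathcal T_0$. Consider the rational series
$$\Theta=2s_0^6-\sum_{i=0,1}(L_{0,i}+L_{0,i}^*)-Y,
\qquad\text{so that}\qquad
\Theta_\Lambda=\varepsilon^6(2I-L-L^*)-Y_\Lambda .\tag{7}$$

We call a family of symmetric operators $Z_\Lambda$ on $\mathbb R^\mu\otimes\ell^2(\Lambda)$ *assembled* if its quadratic form is
$$\sum_{x\in\Lambda}q(u(x))+\sum_{(r,r',v)\in\mathcal E}\ \sum_{x,\,x+v\in\Lambda}
\Big[\tfrac12\big(u_r(x)-u_{r'}(x+v)\big)^2-\tfrac16\big(u_r(x)+u_{r'}(x+v)\big)^2\Big].\tag{8}$$
Here $q$ is a rational quadratic form, and $\mathcal E$ is a finite set of triples in which the steps $v$ that occur are exactly the nonzero elements of $\mathcal V$. Both are independent of $\Lambda$.

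**Lemma 5.1.** *One can compute a rational $\varepsilon\in(0,\frac12]$ and an assembled family*
$$Z_\Lambda=\begin{pmatrix}2I&U^*\\U&K\end{pmatrix},\qquad K\ge\tfrac14I,\qquad U^*U=2I,$$
*whose Schur complement is $4\varepsilon\Theta_\Lambda$.*

**Proof.** Let $(b,c,M_v)$ be a representation of $\Theta$ of size $p$. At each site use two scalar variables $u_{\rm in},u_{\rm out}$, and vectors $u_v,u'_v\in\mathbb R^p$ for $v\in\mathcal V$. Put $z=bu_{\rm in}+\sum_vu'_v$. Define operators $M$ and $J$ by
$$(Mu)_v=2\varepsilon M_vz,\qquad(Mu)_{\rm out}=2\varepsilon c^Tz,\qquad(Ju)'_v=S_vu_v,$$
with all other components zero.

The operator $M$ is a constant matrix, $J$ is a partial isometry, and $M^*J=MJ^*=0$. Choose $\varepsilon$ so that (1) applies and $\|M\|\le\frac12$. Then $A=M+\frac12J$ has norm at most $\frac12$. Put
$$G=(I-A)^{-1},\qquad K=(I-A)(I-A^*A)^{-1}(I-A^*).$$
We have $K\ge\frac14I$. Multiplying out gives the Poisson kernel identity $K^{-1}=G+G^*-I$.

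Let $\iota_{\rm in},\iota_{\rm out}$ be the inclusions of the two scalar components, and put $U=\iota_{\rm in}-\iota_{\rm out}$. The solution of $u=Au+\iota_{\rm in}\xi$ satisfies
$$u_{\rm in}=\xi,\qquad z=b\xi+\varepsilon\sum_v(M_v\otimes S_v)z,\qquad u_{\rm out}=2\varepsilon\Theta_\Lambda\xi .$$
Also $G\iota_{\rm out}=\iota_{\rm out}$. Hence $U^*GU=2I-2\varepsilon\Theta_\Lambda$, and therefore $U^*K^{-1}U=2I-4\varepsilon\Theta_\Lambda$. This gives the stated Schur complement.

It remains to check (8). Expanding $(I-A^*A)^{-1}$ writes $K-I$ as a series $\Psi(A)$ of nonempty alternating products of $A$ and $A^*$. Products involving both $M$ and $J$ vanish, so
$$K=I+\Psi(M)+\Psi(\tfrac12J).$$
The matrix $\Psi(M)$ is constant and rational. Since $(I-\frac14J^*J)^{-1}=I+\frac13J^*J$, we have
$$\Psi(\tfrac12J)=\tfrac13(J^*J+JJ^*)-\tfrac23(J+J^*).$$
Its quadratic form is a sum over the pairs of scalar variables $u,u'$ joined by $J$, each pair contributing
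$$\tfrac13(u^2+u'^2)-\tfrac43uu'=\tfrac12(u-u')^2-\tfrac16(u+u')^2 .$$
The pairs with $v=0$, and all the other terms of $Z_\Lambda$, are absorbed into $q$. $\bullet$

**Lemma 5.2.** *From an assembled family $Z_\Lambda$ one can compute a diamond graph with rational weights such that, after a fixed orthogonal change of basis in each diamond,*
$$\Delta_\Lambda=\Delta^0_\Lambda\oplus Z_\Lambda .$$
*Here $\Delta^0_\Lambda$ acts on $\mathbb R^\mu\otimes\ell^2(\Lambda)$. If $\bar g(x)$ denotes the mean of the components of $g(x)$, then, with constants independent of $\Lambda$,*
$$\langle g,\Delta_\Lambda^0g\rangle\asymp\sum_{x\in\Lambda}\|g(x)-\bar g(x)\mathbf 1\|^2+\sum_{\substack{x,y\in\Lambda\\|x-y|=1}}(\bar g(x)-\bar g(y))^2 .\tag{9}$$

**Proof.** Define $\Delta^0_\Lambda$ by the form
$$\sum_{x\in\Lambda}\sum_{r<r'}(g_r(x)-g_{r'}(x))^2+\frac13\sum_{(r,r',v)\in\mathcal E}\ \sum_{x,\,x+v\in\Lambda}(g_r(x)-g_{r'}(x+v))^2 .$$
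Every nonzero step occurs in $\mathcal E$, so (9) follows from the triangle inequality.

Add this form to (8) and use the variables $\xi^\pm=(g\pm u)/\sqrt2$. The single-site part is a rational quadratic form in $2\mu$ variables, unchanged when a common constant is added to them. Its matrix has zero row sums, so it is the Laplacian of a weighted graph. We take this graph as the diamond.

Each term joining two sites becomes
$$\tfrac13(g-g')^2+\tfrac12(u-u')^2-\tfrac16(u+u')^2
=\tfrac12\sum_\pm(\xi^\pm-\xi'^{\pm})^2-\tfrac16\sum_\pm(\xi^\pm-\xi'^{\mp})^2 .$$
This is the Laplacian form of four edges, present exactly when both sites belong to $\Lambda$. $\bullet$

**Theorem 5.3.** *Let $d\ge2$. From $Q\in\mathbb Z[t_1,\dots,t_k]$ one can compute a diamond graph with integer weights having the following properties. Its diamond size depends only on $d$, $k$ and a bound for the degree of $Q$.*

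*(i) The symbol of $\Delta_{\mathbb Z^d}$ is positive semidefinite. On $[-\pi,\pi]^d$ its smallest eigenvalue is $\asymp|\theta|^2$, and its other eigenvalues are bounded below by a positive constant.*

*(ii) If $Q\le0$ on $\mathbb N^k$, then $\Delta_\Lambda\ge0$ for every $\Lambda$. On every smooth domain, for all large $n$,*
$$\lambda_1(\Delta_n)=0,\qquad\lambda_2(\Delta_n)-\lambda_1(\Delta_n)\asymp n^{-2}.$$

*(iii) Otherwise, for every smooth domain there are $c,\delta>0$ such that, for all large $n$, at least $cn^{d-1}$ eigenvalues of $\Delta_n$ are at most $-\delta$, and*
$$\lambda_2(\Delta_n)-\lambda_1(\Delta_n)=0 .$$

**Proof.** Take $Z_\Lambda$ from Lemma 5.1, and apply Lemma 5.2 to the assembled family $Z_\Lambda\oplus Z_\Lambda$. Clearing denominators gives integer weights and only multiplies the Laplacian by a positive constant. We may therefore work with
$$\Delta_\Lambda=\Delta^0_\Lambda\oplus Z_\Lambda\oplus Z_\Lambda .$$
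The statement on the diamond size follows from Proposition 3.3. In the factorization (2) of $Z_\Lambda$, the triangular factors and their inverses are bounded independently of $\Lambda$.

For $\Lambda=\mathbb Z^d$ we have $\Theta_\Lambda=2\varepsilon^6I$, so $Z_\Lambda$ is bounded below by a positive constant. Statement (i) now follows by taking the Fourier transform of (9).

Suppose that $Q\le0$ on $\mathbb N^k$. By (3) and (7),
$$\Theta_\Lambda\ge\varepsilon^6(2I-L-L^*)\ge0,$$
so $\Delta_\Lambda\ge0$. On $\Lambda_n$ every chain has at most $n$ sites. Thus $2I-L-L^*$ is a direct sum of matrices $\operatorname{tridiag}(-1,2,-1)$ of order at most $n$, and its eigenvalues are at least $4/(n+1)^2$. By (2), $Z_{\Lambda_n}\ge cn^{-2}I$.

By (9) and Lemma A.1, for large $n$ the kernel of $\Delta^0_{\Lambda_n}$ consists of the constants, and its second eigenvalue is at least $cn^{-2}$. The test function $g(x)=x_1\mathbf 1$, with its mean removed, has squared norm $\asymp n^{d+2}$ and energy $O(n^d)$. This gives the matching upper bound and proves (ii).

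Suppose now that $Q\ge1$ at some point of $\mathbb N^k$. Choose $\alpha,\ell_0,\gamma$ as in the proof of Theorem 4.3, with the present $\varepsilon$. Take $m\in\mathbb N$ with $m\gamma\ge2\varepsilon^6+1$. Lemma 3.5 gives at least $cn^{d-1}$ disjoint chains of slope $\alpha$ with $(m+2)\ell_0$ arrows. On each chain, let $u$ be the indicator of $m\ell_0$ consecutive inner sites. By Lemma 3.4,
$$\langle u,\Theta_{\Lambda_n}u\rangle\le2\varepsilon^6-m\gamma\le-1,\qquad\|u\|^2=m\ell_0 .$$

The supports of these vectors are disjoint, and no arrow joins two of them. Hence the form of $\Theta_{\Lambda_n}$ is at most $-\|u\|^2/(m\ell_0)$ for every $u$ in their span. By (2) and the min–max principle, $Z_{\Lambda_n}$ has at least $cn^{d-1}$ eigenvalues not exceeding some $-\delta<0$ independent of $n$.

Since $\Delta^0_{\Lambda_n}\ge0$, the lowest eigenvalue of $\Delta_n$ comes from the two copies of $Z_{\Lambda_n}$. It is therefore multiple, which proves (iii). $\bullet$

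## 6 Applications to decision problems

### 6.1 One domain, many graphs

**Corollary 6.1.** *Fix $d\ge2$ and any smooth domain $\Omega\subset(0,1)^d$.*

*(a) No algorithm decides, for a simple diamond graph, whether $W_n$ has an outlier for some $n$, or whether $\{W_n\}$ is strongly clustered at the range of its symbol.*

*(b) No algorithm decides, for a diamond graph with integer weights, whether*
$$\liminf_{n\to\infty}n^2\big(\lambda_2(\Delta_n)-\lambda_1(\Delta_n)\big)>0,$$
*or whether $\Delta_n\ge0$ for all large $n$. This remains true for one fixed diamond size, and under the promise that the symbol satisfies Theorem 5.3(i).*

**Proof.** Take a recursively enumerable set $S$ that is not recursive, and let $P$ be as in Theorem 2.4. The polynomials $Q_m=1-P(m,\cdot)^2$ have a fixed number of variables and bounded degree. Moreover, $Q_m$ takes a positive value at positive integers exactly when $m\in S$. By Theorems 4.3 and 5.3, each of the proposed algorithms would decide membership in $S$. $\bullet$

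**Remark.** Part (b) can be read as a statement on the stability of difference schemes with a staircase boundary. For the graphs of Theorem 5.3, the evolution $\dot u=-n^2\Delta_nu$ always satisfies the von Neumann condition. In case (ii) its solution operator is a contraction. In case (iii) its norm at time $t$ is at least $e^{\delta n^2t}$. No algorithm distinguishes the two cases, even on a disc.

### 6.2 One graph, many domains

For $m\in\mathbb N$ consider the curvilinear triangle
$$\Omega_m=\{y:\ 0<y_1<1,\ 0<y_2<\varphi_m(y_1)\},\qquad\varphi_m(t)=\frac tm-\frac{t^2}{2m(m+1)} .$$

**Corollary 6.2.** *For every recursively enumerable $S\subset\mathbb N$ there is a simple diamond graph, with $d=2$, having the following property. On $\Omega_m$ it has $\asymp n$ outliers for all large $n$ if $m\in S$, and no outliers for any $n$ if $m\notin S$.*

**Proof.** Take $P$ from Theorem 2.4, and the graph of Theorem 4.3 for $Q=1-P(t_1,\dots,t_k)^2$. The slopes of the curved side of $\Omega_m$ fill the interval $(\frac1{m+1},\frac1m)$. Its irrational points are exactly the numbers with first partial quotient $m$.

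If $m\in S$, one of these slopes has $Q(a_1,\dots,a_k)=1$. Lemma 3.5 applies at the corresponding boundary point, and the proof of Theorem 4.3(iii) goes through.

Let $m\notin S$ and put $\Phi(s)=(n+1)\varphi_m(s/(n+1))$. An arrow of $\mathcal T_0$ labelled $1$ that reaches height $j$ ends at abscissa $\lfloor\Phi^{-1}(j)\rfloor+1$. Since $m<\Phi^{-1}(j+1)-\Phi^{-1}(j)<m+1$, every block has length $m$ or $m+1$.

By $(\ast)$, a $\boldsymbol\rho$-marked site can exist only if both lengths give arrows of $\mathcal T_1$. This forces $\rho_1\equiv m\pmod3$, and the first digit is then $m$. Since $Q(m,\cdot)\le0$ at positive integers, (3) gives $Y_{\Lambda_n}\le0$. By Lemmas 4.1 and 4.2 there are no outliers. $\bullet$

## 7 Conclusions, open problems, and future work

The symbol of a grid graph gives its Weyl distribution by an explicit formula. For $d\ge2$ we have shown that no algorithm obtains from it the presence of outliers, strong clustering, or the order of the gap of a signed Laplacian, on any fixed smooth domain. The obstruction lies in the continued fractions of the boundary slopes.

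The results have some limits. The diamonds are large and are kept whole. The number $\delta$ is independent of $n$, but may be extremely small. Negative weights are necessary in Theorem 5.3(iii), since nonnegative weights give a positive semidefinite Laplacian. We have not treated the gap between the two largest eigenvalues of the adjacency matrix, which cannot leave the convex hull of $R_f$.

It would be interesting to find the least diamond size for which Corollary 6.1 holds, and in particular whether part (b) holds for $\nu=1$ with longer links. Another question is whether the presence of spectrum outside $R_f$ is decidable along one fixed irrational edge, such as the edge of golden slope.

## A Appendix

For completeness we prove the discrete Poincaré inequality used in Section 5.

**Lemma A.1.** *Let $\Omega$ be smooth. There is $C$ such that, for all large $n$ and all $g:\Lambda_n\to\mathbb R$,*
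$$\min_{t\in\mathbb R}\sum_{x\in\Lambda_n}(g(x)-t)^2\le Cn^2\mathcal D(g),\qquad
\mathcal D(g)=\sum_{\substack{x,y\in\Lambda_n\\|x-y|=1}}(g(x)-g(y))^2 .$$

**Proof.** For an axis-parallel box this follows from the spectrum of a product of paths. Cover $\overline\Omega$ by finitely many open axis-parallel boxes $O_i$ of two kinds. Either $O_i\subset\Omega$, or $\Omega\cap O_i$ is the region between one face of $O_i$ and the graph of a continuous function, and contains a slab adjacent to that face.

In the second case the grid points of $\Omega\cap O_i$ split into columns of at most $n$ consecutive points, each with at least $cn$ points in the slab. By the Cauchy–Schwarz inequality, on every column and for every $t$,
$$\sum_{\rm column}(g-t)^2\le C\sum_{{\rm column}\,\cap\,{\rm slab}}(g-t)^2+Cn^2\mathcal D_{\rm column}(g).$$
Sum over the columns and apply the box inequality to the slab. In both cases we obtain a number $t_i$ such that the sum of $(g-t_i)^2$ over the grid points of $\Omega\cap O_i$ is at most $Cn^2\mathcal D(g)$.

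If $\Omega\cap O_i$ and $\Omega\cap O_j$ intersect, they share at least $cn^d$ grid points for large $n$. Then $n^d(t_i-t_j)^2\le Cn^2\mathcal D(g)$. Since $\Omega$ is connected, the same bound holds for all $i,j$, with a larger constant. Taking $t=t_1$ completes the proof. $\bullet$
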